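\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage[hidelinks]{hyperref}
\newcommand{\Lb}{\widehat L^{\alpha}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\runinheading}[1]{\par\noindent\textbf{#1}\enspace\ignorespaces}
\begin{document}
\title{Networks Certified by Transport-Free Ollivier--Ricci Bounds: Hyperbolicity, Realization, and Walk Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{
\begin{abstract}
We ask on which networks the Bauer--Jost--Liu bound can certify that Ollivier--Ricci curvature is everywhere positive. At large scale, they are exactly the negatively curved ones. If the bound is positive on every edge, for some random walk and some laziness, then the graph is $5$-hyperbolic in Gromov's sense. If it is nonnegative and the walk has full support, the graph is $8$-hyperbolic or retracts onto a dominating cycle. Conversely, every finite $\delta$-hyperbolic graph, rescaled by $1/(8\delta)$, is within additive error five of a weighted graph on which the bound is positive for laziness at least one half. The uniform walk is more rigid: a finite graph on which its bound is nonnegative is a path or a cycle up to an absolute additive error. The same conclusion holds under nonnegative augmented Forman curvature. No assumption is made on degrees, weights, or girth. As an application, we determine the geometric reach of hyperedge screening by endpoint and overlap statistics, and show that a negative threshold, mean aggregation, or short detours each remove the obstruction.
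\end{abstract}
}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:introduction}
Evaluating Ollivier--Ricci curvature (ORC)~\cite{Ollivier2009} on a network takes one transport problem per edge. Jost and Liu~\cite{Jost2014}, and then Bauer, Jost, and Liu (BJL)~\cite{BJL}, gave a closed-form lower bound that reads only the mass placed on the two endpoints and on their common neighbors. Where this bound is nonnegative, the sign of the curvature is known without solving anything. Our aim is to describe the networks on which that happens at every edge.

The question is prompted by the work of Kang and Park~\cite{KP}. They apply the BJL bound to the Equal-Nodes (EN), Equal-Edges (EE), and Weighted-Edges (WE) hypergraph walks of~\cite{Coupette2023}, prove that no universally valid function of the same three statistics is a better bound, and use it as the first stage of a threshold screen. Their main screening runs take threshold zero and laziness one half, and the share of avoided transport problems varies widely between data sets. Their optimality theorem concerns a single edge. It leaves open whether some network shapes make the first stage fail, however the walk is chosen.

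We show that such shapes exist and identify them. Summed around a closed path that has no local shortcut, the bound is never positive. A positive bound therefore forces every closed path to be locally shortenable, which is the hallmark of Gromov hyperbolicity. The true curvature obeys no such restriction: Euclidean lattices have nonnegative ORC, and hypercubes have positive ORC for lazy walks~\cite{Lin2011}.

\runinheading{Contributions.}
We prove (i) that a positive BJL bound forces $5$-hyperbolicity, and that a nonnegative bound for a fully supported walk forces $8$-hyperbolicity unless the graph is a thickened cycle (Theorem~\ref{thm:obstruction}); (ii) that every hyperbolic geometry occurs, up to scale and bounded error, already for the EE and WE walks (Theorem~\ref{thm:realization}); and (iii) that for the EN walk, and for augmented Forman curvature, only paths and cycles occur up to bounded error (Theorem~\ref{thm:uniform}). Proposition~\ref{prop:escape} shows that nothing of this kind survives at any negative threshold.

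\runinheading{Relationship to earlier results.}
The closest results we know are due to Xia~\cite{XiaExtremal,XiaDistortion}. A connected graph of girth at least six has positive edge weights with nonnegative Lin--Lu--Yau curvature exactly when it is a tree or a cycle~\cite[Corollary~1.7]{XiaExtremal}. At that girth the BJL bound is exact, so this answers our question there. We treat all graphs, including those with many triangles, for which the overlap terms of the bound were designed. Theorem~\ref{thm:realization} shows that triangles enlarge the answer from trees to all hyperbolic spaces.

We first sum the bound around circuits and derive hyperbolicity. The converse construction and the uniform walk come next, followed by the consequences for screening.

\section{Related Work}
\label{sec:related}
\runinheading{Local bounds.}
The optimality theorem of~\cite{KP} fixes the statistics of one edge and varies the ambient graph. Micaletto and Nigrelli~\cite{MN} likewise determine the attainable range of the curvature of one edge, given richer local data that includes quadrangles. The residual-shell bound of Gu, Zhang, and Sun~\cite{Gu2026} uses distances between the two neighborhoods. Our problem is instead the simultaneous solvability of the inequalities at all edges.

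\runinheading{Global consequences of curvature.}
Xia's forest obstruction~\cite[Theorem~1.1]{XiaDistortion} combines curvature inequalities around a cycle whose edges lie on no cycle of length at most five. Proposition~\ref{prop:circuit} is a counterpart of that step in which triangles are allowed. For the true ORC, Hehl and M\"unch~\cite{HehlMunch} bound the first Betti number, and Brena, Hutchcroft, and M\"unch~\cite{BHM} show that nonnegatively curved transitive graphs are quasi-isometric to Euclidean lattices. The augmented form~\cite{Samal2018} of Forman's curvature~\cite{Forman2003} counts degrees and triangles. Jost and M\"unch~\cite{JostMunch} relate Forman curvature to ORC and prove diameter bounds. A diameter bound deteriorates as the curvature tends to zero, whereas our constants are absolute. Table~\ref{tab:related} compares the classifications.

\runinheading{Hyperbolicity.}
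The link between local shortening of loops and hyperbolicity is classical, through Dehn's algorithm~\cite{Gromov,BH}. A related criterion by dismantling orders is due to Chalopin, Chepoi, Papasoglu, and Pecatte~\cite{CCPP}. Our shortcuts have a special form, which permits a direct proof with small constants. The layered graph in Section~\ref{sec:realization} is modeled on augmented trees~\cite{Kaimanovich} and combinatorial horoballs~\cite{GM}. Weights that decay away from a root are used for trees in~\cite[Lemma~3.3]{XiaDistortion}.

\begin{table*}[t]
\caption{Finite connected graphs on which a curvature quantity can be nonnegative at every edge, for walks of full support.}
\label{tab:related}
\centering\footnotesize
\begin{tabularx}{\textwidth}{@{}llYl@{}}
\toprule
\textbf{Quantity} & \textbf{Graphs and walks} & \textbf{Geometry} & \textbf{Source}\\
\midrule
Lin--Lu--Yau curvature & Girth at least six, any weights & Trees and cycles & \cite{XiaExtremal,XiaDistortion}\\
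BJL bound & Any graph, any walk & $8$-hyperbolic or a thick cycle; all hyperbolic geometries occur up to scale & Theorems~\ref{thm:obstruction}, \ref{thm:realization}\\
BJL bound & Any graph, EN walk & Paths and cycles, up to additive error $44$ & Theorem~\ref{thm:uniform}\\
Augmented Forman curvature & Any graph & Paths and cycles, up to additive error $44$ & Theorem~\ref{thm:uniform}\\
\bottomrule
\end{tabularx}
\end{table*}

\section{Preliminaries and the Overlap Surplus}
\label{sec:setting}
\runinheading{Graphs and metric.}
Graphs are simple, connected, and locally finite, with at least one edge. The vertex set is $V$, the unit-length path metric is $d$, the open neighborhood is $N(x)$, and $N[x]=N(x)\cup\{x\}$. A graph is \emph{$\delta$-hyperbolic} if any four vertices $a_1,\dots,a_4$, with $d_{ij}=d(a_i,a_j)$, satisfy
\begin{equation}
d_{13}+d_{24}\leq\max\{d_{12}+d_{34},\ d_{23}+d_{14}\}+2\delta.
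\label{eq:fourpoint}
\end{equation}
In terms of the Gromov product $(u|v)_o=\frac12(d(o,u)+d(o,v)-d(u,v))$, this reads
\begin{equation}
(u|v)_o\geq\min\{(u|w)_o,(w|v)_o\}-\delta.
\label{eq:product}
\end{equation}
We call $G$ a \emph{thick cycle} if it has an induced cycle $Z$ of length at least four and a $1$-Lipschitz retraction $h:G\to Z$ with $d(v,h(v))\leq1$ for all $v$. In that case $d(u,v)-d_Z(h(u),h(v))\in\{0,1,2\}$ for all $u,v$.

\runinheading{Walks and hypergraphs.}
A \emph{walk} is a family of probability measures $\mu_x$ on $N(x)$. It need not be reversible. It has \emph{full support} if $\mu_x(y)>0$ whenever $x\sim y$. Positive symmetric edge weights $w$ define the walk with $\mu_x(y)$ proportional to $w_{xy}$.

A hypergraph carries the metric of its two-section, the graph joining distinct vertices that share a hyperedge. Hyperedges may be repeated. The EN, EE, and WE walks come from the weights
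\[
1,\qquad\sum_{e\supseteq\{x,y\}}\frac1{|e|-1},\qquad\sum_{e\supseteq\{x,y\}}1
\]
on the two-section, respectively~\cite{KP}. All three have full support.

\subsection{The Bauer--Jost--Liu bound}
Throughout, $\alpha\in[0,1)$ and $t=1-\alpha$. For an edge $xy$, let $\kappa^\alpha(x,y)$ be one minus the $1$-Wasserstein distance between $\alpha\delta_x+t\mu_x$ and $\alpha\delta_y+t\mu_y$. With $C=N(x)\cap N(y)$, put
\begin{align*}
p&=\mu_x(y)+\mu_y(x),\\
m&=\sum_{z\in C}\min\{\mu_x(z),\mu_y(z)\},\\
M&=\sum_{z\in C}\max\{\mu_x(z),\mu_y(z)\},
\end{align*}
and $A=1-p-M$, $B=1-p-m$. The BJL bound~\cite[Theorem~2]{BJL}, in the form proved for general walks in~\cite[Theorem~7]{KP}, is $\kappa^\alpha\geq\Lb$, where
\begin{equation}
\Lb(x,y)=tm+2\alpha-(\alpha+tA)_+-(\alpha+tB)_+.
\label{eq:bjl}
\end{equation}
By~\cite[Proposition~8]{KP}, a lower bound on $\kappa^\alpha$ that is valid for all graphs and walks and depends only on $(p,m,M,\alpha)$ is at most $\Lb$. Our obstructions therefore apply to every such bound.

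\subsection{A homogeneous form}
A \emph{rate function} assigns a number $Q(x,z)\geq0$ to each ordered adjacent pair, and zero to other pairs. Full support is defined as for walks. Write $Q(x,S)=\sum_{z\in S}Q(x,z)$. The \emph{surplus} of an edge is its shared rate minus its exclusive rate:
\begin{equation}
\begin{split}
K_Q(x,y)={}&Q(x,y)+Q(y,x)\\
&+\sum_{z\in C}\min\{Q(x,z),Q(y,z)\}\\
&-Q(x,V\setminus N[y])-Q(y,V\setminus N[x]).
\end{split}
\label{eq:surplus}
\end{equation}
We write $K_\mu$ when $Q(x,z)=\mu_x(z)$.

\begin{proposition}[Comparison with the surplus]
\label{prop:surplus}
Every walk satisfies $\Lb\leq tK_\mu$, with equality when $\alpha\geq1/2$.
\end{proposition}
\begin{proof}
The two exclusive masses add up to $2-p-m-M$, so $K_\mu=2p+2m+M-2=m-A-B$. Dropping the positive parts in~\eqref{eq:bjl} gives $\Lb\leq t(m-A-B)$. Since $p+M\leq2$, we have $B\geq A\geq-1$. Hence $\alpha+tA$ and $\alpha+tB$ are nonnegative when $\alpha\geq t$.
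\end{proof}

When every rate on an edge equals one, the surplus is the augmented Forman curvature
\begin{equation}
\begin{split}
F(x,y)&=4-\deg x-\deg y+3|C|\\
&=|N[x]\cap N[y]|-|N[x]\mathbin{\triangle}N[y]|.
\end{split}
\label{eq:forman}
\end{equation}
Thus $F(x,y)\geq0$ says that $N[x]$ and $N[y]$ have Jaccard similarity at least one half.

\section{Certified Networks Are Hyperbolic}
\label{sec:obstruction}
\subsection{Summation around a circuit}
A \emph{circuit} of length $n\geq2$ is a sequence $(x_i)_{i\in\mathbb Z}$ with $x_{i+n}=x_i$ and $x_i\sim x_{i+1}$. Vertices may repeat. The circuit is \emph{taut} if no closed neighborhood contains four consecutive terms. This forces $n\geq4$. For example, every isometric cycle of length at least six is taut.

A \emph{run} of a vertex $z$ is a maximal nonempty interval of indices $i$ with $x_i\in N[z]$. In a taut circuit, each run has at most three elements.

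\begin{proposition}[Circuit inequality]
\label{prop:circuit}
For every rate function and every taut circuit,
\begin{equation}
\sum_{i=1}^nK_Q(x_i,x_{i+1})\leq0.
\label{eq:circuit}
\end{equation}
If $Q$ has full support and equality holds, every run has exactly three elements.
\end{proposition}
\begin{proof}
Group the terms of~\eqref{eq:surplus} by the target $z$ of the rate. Fix $z$, and set $q_i=Q(x_i,z)$ if $x_i\neq z$ and $q_i=+\infty$ if $x_i=z$. The second case occurs only at the middle of a run of three.

An edge with both indices in a run contributes $\min\{q_i,q_{i+1}\}$. An edge with exactly one index $j$ in a run contributes $-q_j$. Other edges contribute nothing. A run $\{i\}$ therefore contributes $-2q_i$ in total, and a run $\{i,i+1\}$ contributes $-\max\{q_i,q_{i+1}\}$. Both are negative under full support. A run $\{i-1,i,i+1\}$ contributes
\[
\min\{q_{i-1},q_i\}+\min\{q_i,q_{i+1}\}-q_{i-1}-q_{i+1}\leq0.
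\]
Sum over all $z$ and over the runs modulo $n$.
\end{proof}

\subsection{The equality case}
For a circuit, let
\[
V_i=N[x_{i-1}]\cap N[x_i]\cap N[x_{i+1}].
\]
Call the circuit \emph{stiff} if it is taut and $d(y,z)\geq2$ for every $i$, every $y\in V_{i-1}$, and every $z\in V_{i+1}$.

\begin{proposition}[Rigidity]
\label{prop:rigidity}
Suppose $Q$ has full support and $K_Q\geq0$ on every edge. If $G$ has a stiff circuit, then $G$ is a thick cycle.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:circuit}, all runs in all taut circuits have three elements. For the stiff circuit $x=(x_i)$, of length $n$, this gives
\begin{equation}
N[x_i]=V_{i-1}\cup V_i\cup V_{i+1}.
\label{eq:layers}
\end{equation}
Also $d(x_{i-1},x_{i+1})=2$, since otherwise $N[x_{i+1}]$ would contain $x_{i-1},\dots,x_{i+2}$. Fix $z\in V_i$. It is adjacent to both $x_{i-1}$ and $x_{i+1}$, so replacing $x_j$ by $z$ for all $j\equiv i\pmod n$ gives a circuit $x'$.

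We claim that $x'$ is taut. Suppose $N[y]$ contains four consecutive terms of $x'$. Exactly one of them was replaced, and we may take its index to be $i$. Up to reversal, the four indices are $i-3,\dots,i$ or $i-2,\dots,i+1$. The run of $y$ in $x$ that contains $i-2$ and $i-1$ is centered at one of these two indices. If its center is $i-2$, then $y\in V_{i-2}$ and $d(y,z)\leq1$, contrary to stiffness. If its center is $i-1$, then neither $x_{i-3}$ nor $x_{i+1}$ lies in $N[y]$, again a contradiction.

Now let $y\in N[z]$. Its run in $x'$ through $i$ has three elements, so up to reversal it starts at an index $j\in\{i-2,i-1\}$. The terms with indices $j-1$ and $j$ were not replaced. Hence $j$ also starts a run of $y$ in $x$, and that run reaches $i$. We have shown
\begin{equation}
N[z]\subseteq N[x_i]\qquad(z\in V_i).
\label{eq:dominated}
\end{equation}
By~\eqref{eq:layers}, \eqref{eq:dominated}, and connectedness, the sets $V_i$ cover $V$.

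If $z\in V_i\cap V_j$, then $x_{j-1},x_j,x_{j+1}\in N[z]\subseteq N[x_i]$. Thus $x_i\in V_j$ and $N[x_i]\subseteq N[x_j]$, and equality follows by symmetry. Group the circuit vertices by their closed neighborhoods, choose one representative in each group, and let $\bar x_i$ represent $x_i$. Then $h(z)=\bar x_i$ for $z\in V_i$ is well defined and moves each vertex by at most one. It fixes the representatives, because $\bar x_i\in V_i$.

By~\eqref{eq:layers} and~\eqref{eq:dominated}, $h$ sends every neighbor of a vertex of $V_i$ to one of $\bar x_{i-1},\bar x_i,\bar x_{i+1}$. These three vertices form an induced path. So $h$ is a $1$-Lipschitz retraction onto the subgraph $Z$ induced by the representatives, and $\bar x_i$ has exactly two neighbors in $Z$, which are nonadjacent. Being finite and connected, $Z$ is a cycle of length at least four.
\end{proof}

\runinheading{Example.}
Tautness alone would not suffice. The icosahedron has $F=0$, and deleting the vertices of two opposite faces leaves a taut hexagon. It is not a thick cycle, because its clique complex is a sphere and cannot retract onto a circle.

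\subsection{Cutting the corners of a polygon}
The next statement is purely metric. We cut off the corners of a geodesic polygon by short chords, as deeply as possible, and show that some side is almost used up.

\begin{proposition}[A short remaining side]
\label{prop:polygon}
Suppose that either $G$ has no taut circuit and $c=2$, or $G$ has no stiff circuit and $c=3$. For any vertices $a_1,\dots,a_r$, with $r\geq3$ and indices modulo $r$, there are vertices $u_i,v_i$ such that, for all $i$,
\begin{equation}
\begin{gathered}
d(u_i,v_i)\leq c,\\
d(a_i,v_i)+d(v_i,u_{i+1})+d(u_{i+1},a_{i+1})=d(a_i,a_{i+1}),
\end{gathered}
\label{eq:frame}
\end{equation}
and $d(v_i,u_{i+1})\leq c-1$ for some $i$.
\end{proposition}
\begin{proof}
The choice $u_i=v_i=a_i$ satisfies~\eqref{eq:frame}. Among all choices satisfying~\eqref{eq:frame}, minimize $\sum_id(v_i,u_{i+1})$, and suppose that every summand is at least $c$.

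If $z$ is a neighbor of $v_i$ that is one step closer to $u_{i+1}$, then
\begin{equation}
d(u_i,z)>c,
\label{eq:minimal}
\end{equation}
for otherwise $z$ could replace $v_i$ and lower the sum. The mirror statement holds at $u_i$. In particular, $d(u_i,v_i)=c$. Join $u_1,v_1,u_2,v_2,\dots,v_r,u_1$ in order by arbitrary geodesics. This gives a circuit made of pieces of length at least $c$. Call the positions where two pieces meet \emph{junctions}.

We show that the circuit is taut for every choice of the geodesics. Suppose four consecutive terms lie in $N[y]$. The outer two are at distance at most two, so the four do not lie in one piece, and one of the middle two is a junction. By symmetry it is some $v_i$. Near it the circuit reads $w_2,w_1,v_i,s_1,s_2$, where $d(u_i,w_j)=c-j$ and $s_j$ is $j$ steps closer to $u_{i+1}$ than $v_i$ is. There are two cases.
\begin{itemize}
\item If the four terms are $w_2,w_1,v_i,s_1$, then $d(u_i,s_1)\leq(c-2)+2$. This contradicts~\eqref{eq:minimal} with $z=s_1$.
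\item If they are $w_1,v_i,s_1,s_2$, then $y$ is a common neighbor of $v_i$ and $s_2$, and $d(u_i,y)\leq(c-1)+1$. This contradicts~\eqref{eq:minimal} with $z=y$.
\end{itemize}
The circuit is thus taut, which settles the case $c=2$.

For $c=3$, we show that the circuit $(x_j)$ is stiff. Suppose $y\in V_{j-1}$ and $z\in V_{j+1}$ satisfy $d(y,z)\leq1$. The pieces have length at least three, so by symmetry position $j+1$ is not a junction. Replacing $x_{j+1}$ by $z$ is then another choice of geodesic for its piece. But $N[y]$ contains $x_{j-2},x_{j-1},x_j,z$, contrary to the tautness just proved. So the circuit is stiff, which is the required contradiction.
\end{proof}

\begin{corollary}[Metric consequences]
\label{cor:metric}
Under the hypothesis of Proposition~\ref{prop:polygon}, $G$ is $(3c-1)$-hyperbolic, and any three vertices satisfy
\begin{equation}
\min_z\sum_{s=1}^3d(z,a_s)\leq\frac{d_{12}+d_{23}+d_{13}}2+3c-1.
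\label{eq:steiner}
\end{equation}
\end{corollary}
\begin{proof}
Take $r=4$ and rotate the labels so that $d(v_1,u_2)\leq c-1$. The vertex $v_1$ is within $c$ of $u_1$, which lies on a geodesic from $a_4$ to $a_1$. Likewise $u_2$ is within $c$ of a geodesic from $a_2$ to $a_3$. Routing both diagonals through $v_1$ and $u_2$ gives
\begin{align*}
d_{13}+d_{24}\leq{}&d(a_1,v_1)+d(v_1,a_4)\\
&+d(a_2,u_2)+d(u_2,a_3)+2(c-1)\\
\leq{}&d_{14}+d_{23}+2(3c-1).
\end{align*}
For $r=3$, with the same labeling, $v_1$ is within $0$, $c$, and $2c-1$ of geodesics joining the three pairs. Hence $2\sum_sd(v_1,a_s)$ exceeds the perimeter by at most $2(3c-1)$.
\end{proof}

\subsection{The obstruction}
\begin{theorem}[Certification forces hyperbolicity]
\label{thm:obstruction}
Let $\mu$ be a walk on $G$ and let $\alpha\in[0,1)$.
\begin{itemize}
\item[(a)] If $\Lb>0$ on every edge, then $G$ is $5$-hyperbolic.
\item[(b)] If $\mu$ has full support and $\Lb\geq0$ on every edge, then $G$ is $8$-hyperbolic or a thick cycle.
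\end{itemize}
Both statements also hold with $F$ in place of $\Lb$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:surplus} or~\eqref{eq:forman} supplies a rate function whose surplus is positive in case (a) and nonnegative in case (b). In case (a), Proposition~\ref{prop:circuit} excludes taut circuits. In case (b), Proposition~\ref{prop:rigidity} excludes stiff circuits unless $G$ is a thick cycle. Apply Corollary~\ref{cor:metric}.
\end{proof}

Hyperbolicity of graphs is a quasi-isometry invariant~\cite{BH}. So on any graph quasi-isometric to $\mathbb Z^2$, every walk of full support has an edge with $\Lb<0$, however many triangles the graph contains.

Full support is needed in (b). Replace each vertex of an arbitrary graph by two adjacent copies with the same closed neighborhood, and let the walk always move to the other copy. Then $K_\mu\geq0$ everywhere.

\section{Realization of Hyperbolic Geometries}
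\label{sec:realization}
We next show that hyperbolicity is the only large-scale restriction.

\begin{theorem}[Every hyperbolic geometry is certified]
\label{thm:realization}
Let $X$ be a finite $\delta$-hyperbolic graph, where $\delta\geq1$ is an integer. There are a finite graph $G$ with positive integer edge weights and a map $\varphi:V(X)\to V(G)$ with the following properties.
\begin{itemize}
\item[(a)] The weighted walk has $\Lb>0$ on every edge, for every $\alpha\in[1/2,1)$.
\item[(b)] Every vertex of $G$ is within distance one of the image of $\varphi$, and for all $u,v\in V(X)$,
\[
\Bigl|d_G(\varphi(u),\varphi(v))-\frac{d_X(u,v)}{8\delta}\Bigr|\leq5.
\]
\end{itemize}
This walk is both the EE and the WE walk of a hypergraph with two-section $G$.
\end{theorem}
\begin{proof}
\emph{The layered graph.}
Put $D=4\delta$ and $k=2D$. Fix a root $o$ and a breadth-first spanning tree of $X$. If $u',v'$ are the ancestors of $u,v$ at a depth $s\leq(u|v)_o$, two applications of~\eqref{eq:product} give $(u'|v')_o\geq s-2\delta$. That is,
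\begin{equation}
d_X(u',v')\leq D.
\label{eq:ancestors}
\end{equation}
Let \emph{level} $S_j$ consist of the vertices at depth $jk$. For $j\geq1$, let $g:S_j\to S_{j-1}$ be the ancestor map. For $v\in S_j$ and $r=1,2$, put
\[
P_r(v)=\{g(u):u\in S_j,\ d_X(u,v)\leq rD\}.
\]
Two vertices of $S_j$ at distance at most $4D=2k$ have Gromov product at least $(j-1)k$. By~\eqref{eq:ancestors}, $P_2(v)$ has $d_X$-diameter at most $D$.

Define $G_0$ on $\bigcup_jS_j$ as follows. \emph{Horizontal} edges join distinct vertices of one level at $d_X$-distance at most $D$. \emph{Vertical} edges join $v$ to the elements of $P_2(v)$, which we call its \emph{parents}. The parents of a vertex form a clique, and each horizontal edge $uv$ satisfies
\begin{equation}
g(v)\in P_1(u)\cap P_1(v),\qquad P_1(u)\subseteq P_2(v).
\label{eq:parents}
\end{equation}

\emph{Distances.}
Let $d_0$ be the metric of $G_0$, and take $u\in S_i$ and $v\in S_j$. Their ancestors in level $s=\lfloor(u|v)_o/k\rfloor$ are equal or adjacent, by~\eqref{eq:ancestors}. Hence
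\[
kd_0(u,v)\leq k(i+j-2s+1)\leq d_X(u,v)+3k.
\]

For the reverse estimate, choose a shortest path from $u$ to $v$ in $G_0$ with the least sum of levels. Suppose $z,y,y'$ are consecutive in either direction, with $z$ a parent of $y$. Then $y'$ is not a parent of $y$, since the parents form a clique. Nor is $y'$ a horizontal neighbor, since replacing $y$ by $g(y')\in P_1(y)$ would shorten the path or lower the sum. So the path takes $a$ steps to parents, then $b$ horizontal steps, and then $a'$ steps away from the root.

Let $u=y_0,\dots,y_a$ be its first part. We have $d_X(y_r,g^r(u))\leq D$ by induction on $r$: this inequality puts $g^{r+1}(u)$ in $P_2(y_r)$, which also contains $y_{r+1}$. The same applies to the last part, read from $v$. Therefore
\[
d_X(u,v)\leq(a+a')k+(b+2)D\leq kd_0(u,v)+k.
\]
Let $\varphi_0$ send each vertex of $X$ to its nearest ancestor in $G_0$, possibly itself. It moves vertices by less than $k$, so
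\begin{equation}
|kd_0(\varphi_0(u),\varphi_0(v))-d_X(u,v)|\leq5k.
\label{eq:rough}
\end{equation}

\emph{Rates.}
Let $n=|V(G_0)|$ and $R=2n+1$. For $v\in S_j$, assign the edge weights
\[
w_{vz}=
\begin{cases}
R^{-2j},&z\in P_1(v),\\
R^{-2j-1},&z\in P_2(v)\setminus P_1(v),\\
R^{-2j-2},&vz\text{ horizontal},
\end{cases}
\]
and put $Q(v,z)=R^{4j}w_{vz}$ for every neighbor $z$. The rate from $v$ is $R^{2j}$ to each element of $P_1(v)$, is $R^{2j-1}$ to each other parent, and is at most $R^{2j-2}$ to each remaining neighbor.

For a horizontal edge $uv$ in $S_j$, \eqref{eq:parents} shows that $g(v)$ carries shared rate $R^{2j}$ and that each exclusive rate is at most $R^{2j-1}$. Thus
\[
K_Q(u,v)\geq R^{2j}-2nR^{2j-1}>0.
\]
For a vertical edge from $v\in S_j$ to a parent $z$, all parents of $v$ lie in $N[z]$, and every rate out of $z$ is at most $R^{2j-2}$. Thus
\[
K_Q(v,z)\geq R^{2j-1}-2nR^{2j-2}>0.
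\]

\emph{Normalization.}
The total rate $Q(v)=\sum_zQ(v,z)$ depends on $v$. We equalize it by doubling the vertices. Choose an integer $\Lambda>3\max_vQ(v)$, and let $V(G)=V(G_0)\times\{0,1\}$. For each edge $uv$ of $G_0$, join both copies of $u$ to both copies of $v$ with weight $w_{uv}$. Join the two copies of $v\in S_j$ with weight $R^{-4j}(\Lambda-2Q(v))$. From a copy of $v$, the walk moves to each copy of a neighbor $z$ with probability $Q(v,z)/\Lambda<1/3$, and to the other copy of $v$ with probability above $1/3$.

Consider an edge of $G$ lying over $uv$. The other copies of its endpoints are common neighbors. Together they contribute $(Q(u,v)+Q(v,u))/\Lambda$ to the surplus, as much as the endpoints themselves. Every other vertex of $G_0$ appears twice. Hence $K_\mu=2K_Q(u,v)/\Lambda>0$. An edge between the two copies of one vertex has no exclusive neighbors, so its surplus is also positive. Proposition~\ref{prop:surplus} gives (a).

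The copy $G_0\times\{0\}$ is isometric in $G$, so (b) follows from~\eqref{eq:rough} with $\varphi=(\varphi_0,0)$. Finally, multiply the weights by a power of $R$ to make them integers, and take each edge as a two-vertex hyperedge with that multiplicity. The EE and WE walks are then the weighted walk.
\end{proof}

For instance, $X$ can be an arbitrarily large ball in the degree-seven triangulation of the hyperbolic plane. So hyperbolicity in Theorem~\ref{thm:obstruction} cannot be improved to closeness to a tree.

\section{Walk Dependence: The Equal-Nodes Case}
\label{sec:uniform}
The construction above uses a strong drift toward the root. For the uniform walk, we show that even one long branching is impossible. Call an edge $xy$ \emph{proper} if neither of $N[x]$ and $N[y]$ contains the other.

\begin{proposition}[Reduction to Forman curvature]
\label{prop:proper}
For the EN walk, a proper edge with $\Lb\geq0$ has $F\geq0$.
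\end{proposition}
\begin{proof}
Assume $\deg x\geq\deg y$, and let $e_x=|N[x]\setminus N[y]|$ and $e_y=|N[y]\setminus N[x]|\geq1$. Since $F=|C|+2-e_x-e_y$,
\[
0\leq K_\mu(x,y)=\frac{|C|+1-e_x}{\deg x}-\frac{e_y-1}{\deg y}\leq\frac{F(x,y)}{\deg x}.\qedhere
\]
\end{proof}

\begin{proposition}[No long tripod]
\label{prop:tripod}
Suppose $F\geq0$ on every proper edge. Given vertices $a_1,a_2,a_3$, let $o$ minimize $\sigma(z)=\sum_sd(z,a_s)$. Then $d(o,a_s)\leq6$ for some $s$.
\end{proposition}
\begin{proof}
Suppose all three distances are at least seven. We take weighted sums of $F$ over two test graphs. Each test graph $T$ has three geodesic \emph{legs} $x^s_0,\dots,x^s_{\ell_s}=a_s$ with $\ell_s\geq6$. The initial vertices $x_0^s$ coincide in the first and form a triangle in the second. We regard the legs as otherwise disjoint, so $T$ is an abstract graph mapped into $G$.

Give the $i$th edge of each leg the weight $\lambda_i$, where
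\[
(\lambda_i)_{i\geq1}=(1,1,0,0,\dots)\quad\text{or}\quad(7,5,4,2,1,0,0,\dots)
\]
in the first and second test graph, respectively. Give each triangle edge weight $4$. In both cases, $\lambda_i$ and $\lambda_i-\lambda_{i+2}$ are nonincreasing.

\emph{Scores.}
For each $z\in V$, consider the components of the subgraph of $T$ induced by the vertices mapped into $N[z]$. The \emph{score} of a component is the weight of its internal edges minus the weight of the edges leaving it. By~\eqref{eq:forman}, the weighted sum of $F$ over $T$ equals the sum of all scores over all $z$.

A component containing no initial vertex consists of at most three consecutive vertices of one leg, starting at some $x_i^s$ with $i\geq1$. Its score is one of
\begin{gather*}
-\lambda_i-\lambda_{i+1},\qquad\lambda_{i+1}-\lambda_i-\lambda_{i+2},\\
(\lambda_{i+1}-\lambda_{i+3})-(\lambda_i-\lambda_{i+2}),
\end{gather*}
and so is nonpositive. If $\lambda_j$ is the last positive weight, then $z=x^1_{j+1}$ has such a component of score $-\lambda_j<0$. Consequently, if all edges of positive weight are proper, some component containing an initial vertex has positive score. The second to fifth edges of a leg are proper, being interior edges of a geodesic. Only the first edges and the triangle edges need to be checked.

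Suppose a component of $z$ contains $x_0^s$. It meets leg $s$ in $x^s_0,\dots,x^s_{e_s}$ for some $e_s\in\{0,1,2\}$, and
\begin{equation}
d(z,a_s)\leq\ell_s+1-e_s.
\label{eq:extent}
\end{equation}
For $e_s=0,1,2$, this leg adds $-\lambda_1$, $\lambda_1-\lambda_2$, or $\lambda_1+\lambda_2-\lambda_3$ to the score.

\emph{First test graph.}
Start all legs at $o$. Minimality of $\sigma(o)$ and~\eqref{eq:extent} give $e_1+e_2+e_3\leq3$ for every $z\in N[o]$. The edge $ox_1^s$ is proper: $x_2^s\notin N[o]$, and $N[o]\subseteq N[x_1^s]$ would give $e_1+e_2+e_3\geq4$ for $z=x_1^s$. So some component containing $o$ has positive score.

The leg contributions are $-1,0,2$. After relabeling, some $z$ therefore has $(e_1,e_2,e_3)=(2,1,0)$. This $z$ is a common neighbor of $o$ and $x_2^1$. It lies in $N[x_1^2]$, and it differs from $x_1^2$ because $e_2=1$. Thus $z,x_1^2,o$ form a triangle, at distances $\ell_1-1$, $\ell_2-1$, $\ell_3$ from $a_1,a_2,a_3$, respectively.

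\emph{Second test graph.}
Start new legs at these three vertices, and reuse the notation. Now $\ell_s\geq6$ and $\ell_1+\ell_2+\ell_3=\sigma(o)-2$. For $r\neq s$ we have
\begin{equation}
d(x_0^r,a_s)=\ell_s+1,
\label{eq:across}
\end{equation}
since otherwise $\sigma(x_0^r)<\sigma(o)$. In particular $x_1^s\notin N[x_0^r]$, so the triangle edges and the first edges are proper.

The leg contributions are now $-7,2,8$. The triangle contributes $-8$, $-4$, or $12$ to a component containing one, two, or three initial vertices. We check each case.
\begin{itemize}
\item With one initial vertex, the score is at most $-8+8=0$.
\item With two, \eqref{eq:extent} and~\eqref{eq:across} force $e_s\leq1$ on both legs. The score is at most $-4+2+2=0$.
\item With three, \eqref{eq:extent} gives $\sigma(z)\leq\sigma(o)+1-\sum_se_s$, so $\sum_se_s\leq1$. The score is at most $12+2-7-7=0$.
\end{itemize}
No score is positive, which is a contradiction.
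\end{proof}

\begin{theorem}[Uniform certification is one-dimensional]
\label{thm:uniform}
Let $G$ be finite. Suppose that the EN walk has $\Lb\geq0$ on every edge for some $\alpha\in[0,1)$, or that $F\geq0$ on every edge. Then either $G$ is a thick cycle, or there is a vertex $a$ such that $f=d(a,\cdot)$ satisfies
\[
|f(u)-f(v)|\leq d(u,v)\leq|f(u)-f(v)|+44
\]
for all $u,v\in V$.
\end{theorem}
\begin{proof}
Assume $G$ is not a thick cycle. By Proposition~\ref{prop:rigidity}, it has no stiff circuit, so Corollary~\ref{cor:metric} applies with $c=3$. By Proposition~\ref{prop:proper}, so does Proposition~\ref{prop:tripod}.

Let $a,b$ realize the diameter, and let $v$ be any vertex. Choose $o$ minimizing the distance sum $\sigma$ to $a,b,v$. Since $d(o,v)+\sigma(o)\geq d(a,v)+d(b,v)$, inequality~\eqref{eq:steiner} gives $d(o,v)\geq(a|b)_v-8$. In the same way, $d(o,a)\geq(b|v)_a-8$ and $d(o,b)\geq(a|v)_b-8$. The smallest of these three Gromov products is $(a|b)_v$, because $d(a,b)$ is the diameter. Proposition~\ref{prop:tripod} now gives $(a|b)_v\leq14$, that is,
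\[
d(b,v)\leq d(a,b)-f(v)+28.
\]
Apply this to both $u$ and $v$, and use $8$-hyperbolicity:
\begin{align*}
&d(u,v)+d(a,b)\\
&\quad\leq\max\{f(u)+d(b,v),\ f(v)+d(b,u)\}+16\\
&\quad\leq d(a,b)+|f(u)-f(v)|+44.
\end{align*}
The lower bound is the triangle inequality.
\end{proof}

Both alternatives occur, since paths and cycles satisfy both hypotheses.

\section{Application: The Reach of Transport-Free Screening}
\label{sec:screening}
The first stage of the screen in~\cite{KP} accepts a hyperedge at threshold $\tau$ when its aggregated bound is at least $\tau$. Under maximum aggregation of transport costs, that bound is the minimum of $\Lb$ over the pairs in the hyperedge. Under mean aggregation it is their average.

\begin{corollary}[Complete acceptance]
\label{cor:screening}
Let $H$ be a finite connected hypergraph with the EN, EE, or WE walk. Suppose the first stage accepts every hyperedge under maximum aggregation, at some threshold $\tau\geq0$. Then the two-section is $8$-hyperbolic or a thick cycle. For the EN walk it is a path or a cycle up to additive error $44$. The same is true if $\Lb$ is replaced by any universally valid bound depending only on $(p,m,M,\alpha)$.
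\end{corollary}
\begin{proof}
Every edge of the two-section lies in a hyperedge, so it has $\Lb\geq0$. Apply Theorems~\ref{thm:obstruction} and~\ref{thm:uniform}.
\end{proof}

The conditions on the threshold and the aggregation are both necessary.

\begin{proposition}[No restriction below zero or on average]
\label{prop:escape}
Let $X$ be any finite graph, let $\alpha\in[0,1)$, and use the EN walk.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, some hypergraph has $\Lb\geq-\varepsilon$ on all adjacent pairs and has a dominating set isometric to $(V(X),2d_X)$.
\item[(b)] Some hypergraph has a positive mean bound on every hyperedge and has a dominating set isometric to $X$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), take disjoint $n$-element sets $U_v$ for $v\in V(X)$ and a new vertex $s_e$ for each edge $e$. Use the hyperedges $U_v\cup\{s_e\}$ with $v\in e$. One vertex from each $U_v$ gives the dominating set. As $n\to\infty$, a pair inside $U_v$ has $(p,m,M)\to(0,1,1)$, so $\Lb\to t$. A pair containing some $s_e$ has $(p,m,M)\to(0,1/2,1)$, so $\Lb\to0$.

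For (b), enlarge each edge of $X$ to a hyperedge by adding $n$ new vertices of its own. Pairs of new vertices have $\Lb\to t$ as above. The other pairs form a fraction $O(1/n)$ and have $\Lb\geq-2$. Each mean therefore tends to $t>0$.
\end{proof}

\runinheading{Short detours.}
The second stage of the screen also escapes the obstruction. By~\cite[Theorem~9]{KP}, if lazy mass $q\leq(\alpha+tA)_+$ is matched along edges between the two exclusive neighborhoods, then $\kappa^\alpha\geq\Lb+2q$. On the $n$-cube with the EN walk and $\alpha\geq1/2$, one has $\Lb=t(4/n-2)$ and may take $q=t(n-1)/n$. The refined bound is $2t/n>0$. Yet the cube is not $\delta$-hyperbolic for $\delta<\lfloor n/2\rfloor$, as~\eqref{eq:fourpoint} shows for the vertices $\varnothing,S,S\cup S',S'$ with $S,S'$ disjoint of that size. Detours thus reach geometries that no choice of walk makes accessible to the three statistics.

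\section{Discussion and Limitations}
\label{sec:limitations}
The classification is a large-scale one. It does not decide whether a particular hyperbolic graph has a walk with positive bound. The four-cycle, for example, has none. The constants $5$, $8$, and $44$ have not been optimized.

The obstructions hold for every $\alpha\in[0,1)$, but Theorem~\ref{thm:realization} is proved only for $\alpha\geq1/2$. This range includes the main screening value in~\cite{KP} and the Lin--Lu--Yau limit. For smaller laziness, $\Lb\geq0$ also requires $p+2m\geq(1-2\alpha)/(1-\alpha)$ on each edge, and we do not know whether every hyperbolic geometry remains realizable. The weights in the construction are exponential in the number of levels, and the resulting positive bound can be very small.

Finally, our results concern acceptance of all edges. Proposition~\ref{prop:circuit} places an edge with $\Lb\leq0$ on every taut circuit, but it does not estimate the fraction of such edges.

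\section{Conclusion}
For laziness at least one half, the geometries on which endpoint and overlap statistics can certify positive Ollivier--Ricci curvature are the hyperbolic ones, up to scale and bounded error. For fully supported walks, allowing the value zero adds only thick cycles, and the uniform walk leaves only paths and cycles. Determining the realizable geometries for smaller laziness, and the optimal hyperbolicity constant, are natural next steps.

\end{document}
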